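# Efficiency and Survival in a Unified Model of Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of induction of Gilboa, Samuelson and Schmeidler, Bayesian hypotheses can lose credence exponentially fast and be displaced by case-based ones. We ask whether the Bayesian's *predictions* can be saved by deriving them from other hypotheses. Outcomes are binary, periods are treated symmetrically, and hypotheses place no restrictions on the characteristics. A continuous predictor on a convex domain either can be generated with weight at least $T^{-1-o(1)}$ over a horizon $T$, or has exponentially small weight on an open set of data however it is generated. A cycle condition decides which. For parametric theories that link all characteristics, apart from an explicit exceptional class, no smooth predictor is both statistically efficient and durable. Consistent durable predictors always exist. For one-parameter logit theories with two characteristics, we find their exact minimax loss of efficiency.

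## 1 Introduction

A method of reasoning affects behavior only for as long as the reasoner gives it credence. Gilboa, Samuelson and Schmeidler [9] model this by attaching fixed weights to hypotheses, discarding those that are refuted, and letting the rest vote on the next outcome. They show that an open-minded Bayesian component loses weight exponentially in the horizon $T$, while a case-based component keeps weight of order $1/T$. The published version of their paper [10] and Gayer and Gilboa [8] carry such comparisons further.

These results begin with specified classes of hypotheses. But very different classes can produce the same predictions [9, Section 4.3]. The decline of Bayesian hypotheses might therefore be a matter of bookkeeping, which a reasoner could avoid by expressing the same forecasts differently. Are there predictions that *no* assignment of weights can sustain? To our knowledge this question has not been raised.

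We answer it for binary outcomes under two assumptions. The weights treat periods symmetrically, as does an exchangeable prior. And the hypotheses say which outcomes accompany which characteristics, but not which characteristics will appear. They may otherwise be arbitrary sets of states.

There are three main results. First, a continuous predictor on a convex domain is either durable, with essentially the case-based rate, or exponentially fragile on an open set of data in every representation. The test is a no-cycle condition of the kind Ville [14] introduced in demand theory (Section 4).

Second, efficient learning fails this test. Suppose the reasoner entertains a parametric theory that links all the characteristics. Unless the theory holds the variances of the outcomes in fixed proportions, every smooth efficient predictor is fragile, even at data that fit the theory perfectly. This includes the Bayesian's limiting predictor. Fitting the same theory by the exponential loss used in boosting is consistent and durable (Sections 5.1–5.2).

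Third, for one-parameter logit theories with two characteristics, we compute exactly how much precision survival costs (Section 5.3).

Section 2 illustrates the argument and Section 3 sets out the model. Section 6 shows that neither assumption can be dropped. Proofs are in Section 7.

## 2 Toward a Test of Survival: An Example

A reasoner has seen $a$ dry days and $b$ rainy ones. If she is a Bayesian with a uniform prior on the chance of rain, she predicts rain with probability $(b+1)/(a+b+2)$. The weight behind this prediction is exponentially small when $a$ and $b$ are both of order $T$.

Suppose instead that she puts equal weight on all hypotheses of the forms "days $i$ and $j$ have the same weather," "day $i$ is dry," and "day $i$ is rainy." Now $b+1$ hypotheses vote for rain and $a+1$ vote against it. Her predictions are unchanged, but their weight is of order $1/T$. Here the Bayesian's predictions can be saved.

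Now let days be clear or cloudy, and let her believe that clouds multiply the odds of rain by nine. She can use each kind of day to learn about the other. To see why doing so efficiently is fatal, suppose informally that her unrefuted weight varies slowly with the data. Two changes to the data then leave this weight unchanged.

The first is a *slide*. A dry day refutes the hypotheses that predicted rain, and conversely. If her odds of rain are $b:a$, the weight lost in a small change of the counts is proportional to $b\,da+a\,db$. Hence she loses nothing while the product $ab$ stays fixed for each kind of day.

The second is an *exchange*. Efficiency makes the influence of clear days on cloudy forecasts reciprocal to that of cloudy days on clear forecasts. As the order of observations is irrelevant, this forces the two forecasts to rest on equal weights. She then loses nothing when one sample is scaled up and the other down so as to preserve the sum of the two values of $ab/(a+b)$.

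Now combine these moves.

| Move | Clear (dry, rainy) | Cloudy (dry, rainy) |
|---|---|---|
| Start | (30, 30) | (10, 90) |
| Exchange | (21, 21) | (15, 135) |
| Slide | (63, 7) | (45, 45) |
| Exchange | (108, 12) | (36, 36) |
| Slide | (36, 36) | (12, 108) |

Every row fits her theory exactly, and the last is the first with twenty percent more observations of each type. These observations have refuted nothing, so nothing can have been at stake in her predictions. Theorems 1 and 2 replace this heuristic with an exponential bound that assumes no regularity of the weights.

## 3 The Induction Problem

### 3.1 The Environment

We use the constant models of [9]. In each period $t=0,\dots,T-1$ the reasoner sees a characteristic $x_t$ in a finite set $X$, and then an outcome $y_t\in Y=\{0,1\}$. A *hypothesis* is a subset of $\Omega_T=(X\times Y)^T$. A *model* $\phi_T$ gives the hypotheses nonnegative weights summing to one.

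A hypothesis is *compatible* with a history if it contains a state extending that history. Let $h$ be a history of completed periods and $x$ the current characteristic. Write $\Phi_y(h,x)$ for the weight of the hypotheses compatible with $(h,x,y)$ but not with $(h,x,1-y)$. The *relevant weight* is
$$W(h,x)=\Phi_0(h,x)+\Phi_1(h,x),$$
and the predicted probability of outcome 1 is $\Phi_1/W$. When models are mixed, their predictions are averaged in proportion to the relevant weight each contributes.

### 3.2 Admissible Models

**Assumption 1** *Symmetry: $\phi_T$ is invariant under permutations of the periods.*

**Assumption 2** *Conditionality: if a hypothesis of positive weight is compatible with $h$, it is compatible with $(h,x)$ for every $x\in X$.*

A model satisfying both is *admissible*. Association rules satisfy Assumption 2, as do analogies of the form "if $x_i=x$ and $x_j=w$, then $y_i=y_j$." When $|X|\ge2$, single states do not, since they also specify the characteristics. Section 5.1 gives the conditional form of Bayesian reasoning.

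Let $n=(n_{xy})$ count the observations of each type in $h$, and let $e_{xy}$ be the unit vectors. By Assumption 1, the weight of the hypotheses compatible with $h$ is a function $P(n)$. By Assumption 2,
$$\Phi_1(n,x)=P(n)-P(n+e_{x0}),\qquad \Phi_0(n,x)=P(n)-P(n+e_{x1}).\tag{1}$$

### 3.3 Predictors

Let $|\cdot|$ be the $\ell^1$ norm, and let $\gg$ denote strict inequality in every coordinate. We study normalized data $n/T$ in
$$Z=\{z\in\mathbb R^{X\times Y}: z\gg0,\ |z|<1\}.$$
A *predictor* is a continuous function $Q:G\to(0,1)^X$ on an open set $G\subset Z$. A sequence of models *generates* $Q$ if, for each compact $K\subset G$ and $\varepsilon>0$, and all large $T$,
$$|\Phi_1(h,x)-Q_x(n/T)W(h,x)|\le\varepsilon W(h,x)$$
for all $x$ and all histories with $n/T\in K$.

**Definition 1** *The predictor $Q$ is* durable *if it is generated by admissible models such that, for each compact $K\subset G$ and $\delta>0$, we have $W(n,x)\ge T^{-1-\delta}$ for all large $T$, all $n/T\in K$ and all $x$.*

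*It is* fragile at $(z,x)$ *if there are a neighborhood $O$ of $z$ and a number $c>0$ such that every admissible sequence generating $Q$ has $W(n,x)\le e^{-cT}$ for all large $T$ and all $n/T\in O$.*

The order $1/T$ cannot be exceeded throughout an open set. Indeed, the less expected outcome refutes weight at least $W/2$, and the total weight is one.

## 4 Which Predictions Survive?

Equation (1) suggests how to price a change $d\in\mathbb R^{X\times Y}$ in the data. Define its *cost* for characteristic $x$, at $z$, by
$$\kappa_x(z,d)=Q_x(z)\,d_{x0}+(1-Q_x(z))\,d_{x1}.$$
Each added observation is charged the probability of the opposite outcome, and each deleted one is refunded at the same price.

A segment in $G$ from $z$ to $z+d$, with $d\ne0$, *moves* $x$ if $(d_{x0},d_{x1})\ne0$. It is *costly* if $\kappa_x(\cdot,d)>0$ along the whole segment for every $x$ that it moves. A *cycle* is a closed polygonal path whose sides are all costly. These notions refer only to predictions.

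**Theorem 1** *Let $Q:G\to(0,1)^X$ be a predictor.*

*(i) If $z$ lies on a side of a cycle, and that side moves $x$, then $Q$ is fragile at $(z,x)$.*

*(ii) If $G$ is convex and $Q$ has no cycle, then $Q$ is durable.*

On a convex domain there is thus no intermediate case. If admissible models generate $Q$ with weight $e^{-o(T)}$ on compact sets, then others generate it with weight at least $T^{-1-o(1)}$.

The idea of (i) is that weight falls along costly segments but must return to its initial value around a cycle. The idea of (ii) is that acyclicity provides an approximate potential for the costs, which can be realized by hypotheses about randomly chosen periods. For any fixed accuracy on a compact set, each hypothesis need mention only a bounded number of periods. In this respect the hypotheses resemble the higher-level analogies of [9, Section 4.5].

## 5 Efficiency vs. Survival

### 5.1 Learning a Theory

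A *theory* is a smooth embedding $q:\Theta\to(0,1)^X$ of a connected open set $\Theta\subset\mathbb R^p$. (Smooth means $C^\infty$.) It asserts that, for some $\theta$, characteristic $x$ is followed by outcome 1 with probability $q_x(\theta)$. Let $\sigma_x=q_x(1-q_x)$ be the variance of that outcome, and let $\Gamma$ be the Jacobian of $q$.

Describe data by the sample sizes $\nu_x=z_{x0}+z_{x1}$ and the frequencies $f_x=z_{x1}/\nu_x$. Let $z(\nu,\theta)$ be the point with $f=q(\theta)$, and let $F$ be the set of such points in $Z$. A predictor is *consistent* if it is smooth, its domain contains $F$, and $Q(z(\nu,\theta))=q(\theta)$.

For a consistent predictor, put $J_{xw}=\partial Q_x/\partial f_w$ on $F$. Under independent sampling from the theory, $\sqrt T(Q_x-q_x)$ has asymptotic variance
$$v_x=\sum_wJ_{xw}^2\,\sigma_w/\nu_w .$$
Consistency gives $J\Gamma=\Gamma$. The Gauss–Markov theorem then gives $v_x\ge B_{xx}$, where
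$$B=\Gamma(\Gamma^{\top}D\Gamma)^{-1}\Gamma^{\top},\qquad D=\operatorname{diag}(\nu_x/\sigma_x),$$
with equality for all $x$ if and only if $J=BD$. A consistent predictor is *efficient* if equality holds throughout $F$. This is the classical notion for smooth functions of frequencies (cf. Neyman [13]).

We compare two ways of fitting the theory. The *likelihood predictor* and the *exponential-loss predictor* report $q(\hat\theta(z))$, where $\hat\theta(z)$ minimizes, respectively,
$$-\sum_x\big[z_{x0}\log(1-q_x)+z_{x1}\log q_x\big]
\quad\text{and}\quad
\sum_x\alpha_x\left[z_{x0}\sqrt{\frac{q_x}{1-q_x}}+z_{x1}\sqrt{\frac{1-q_x}{q_x}}\right].\tag{2}$$
The $\alpha_x$ are positive constants. With equal $\alpha_x$, the second criterion is that of boosting, as interpreted by Friedman, Hastie and Tibshirani [7].

The *Bayesian model* with prior $\mu$ is the distribution of the following random hypothesis. Draw $\theta$ from $\mu$, then independent $g_t(x)\in\{0,1\}$ with means $q_x(\theta)$, and assert that $y_t=g_t(x_t)$ for all $t$. This model is admissible, and it predicts the posterior mean of $q_x$.

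**Proposition 1** *For every theory, both predictors are well defined and consistent on a neighborhood of $F$.*

*(i) The likelihood predictor is efficient, and is generated by the Bayesian models of any prior with full support.*

*(ii) The exponential-loss predictor is durable. On compact sets, the generating models can be taken to have relevant weight of order $1/T$ and predictions within $O(1/T)$ of $Q$. The predictor attains the variance bound at every $\theta$ where $(\alpha_x)$ is proportional to $(\sqrt{\sigma_x(\theta)})$.*

Part (i) is standard. Part (ii) says that every theory can be learned durably, and with full efficiency at any one parameter value chosen in advance.

### 5.2 When Can Efficient Learning Survive?

Call a theory *irreducible* if at no $\theta$ does the column space of $\Gamma$ split into a subspace of $\mathbb R^S$ and a subspace of $\mathbb R^{X\setminus S}$, for a nonempty proper subset $S\subset X$. This rules out a collection of unrelated learning problems. With one parameter, it says that no derivative $q_x'$ vanishes.

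**Theorem 2** *Let the theory be irreducible. An efficient durable predictor exists if and only if all the ratios $\sigma_x(\theta)/\sigma_w(\theta)$ are independent of $\theta$. If there is no neighborhood of $\theta^0$ on which they are all constant, then every efficient predictor is fragile at $(z(\nu,\theta^0),x)$, for all $\nu$ and $x$.*

The exception is narrow. If the ratios are constant on an open set, then $q_x$ determines $\theta$ there up to finitely many possibilities, which cannot happen when $p\ge2$. In a one-parameter logit theory, the ratios are constant only if any two characteristics have identical or complementary probabilities. The reasoner is then simply pooling frequencies.

To see what fragility implies, let $\theta^0$ be as in the theorem. Suppose the observations are i.i.d., every characteristic has positive probability, and the outcomes follow $q(\theta^0)$. The reasoner gives weight $1-\varepsilon$ to any admissible models generating an efficient predictor. She spreads the remaining $\varepsilon>0$ evenly over the analogies "$y_i=y_j$," which ignore the characteristics altogether.

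Fix $\tau\in(0,1/2)$. With probability tending to one, the data in all periods between $\tau T$ and $(1-\tau)T$ lie near a compact segment of $F$, which is covered by finitely many neighborhoods from Definition 1. The analogies have relevant weight $2\varepsilon t/(T(T-1))$. Hence the efficient component has an exponentially small share of the vote in all these periods. Her theory is true and she uses it optimally, yet no admissible representation protects it.

### 5.3 The Price of Survival

Let $X=\{1,2\}$, let $\Theta$ be an open interval, and let
$$\log\frac{q_x(\theta)}{1-q_x(\theta)}=a_x+b_x\theta,\qquad b_1b_2\ne0.\tag{3}$$
Measure the inefficiency of a consistent predictor by $\Lambda(Q)=\sup v_x/B_{xx}$, where the supremum is over $F$ and $x$. Let
$$\Delta=\sup_\Theta\log\frac{\sigma_1}{\sigma_2}-\inf_\Theta\log\frac{\sigma_1}{\sigma_2}\in[0,\infty].$$

**Theorem 3** *For the theory (3),*
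$$\min\{\Lambda(Q): Q\text{ is consistent and durable}\}=\cosh^2(\Delta/8).$$
*An exponential-loss predictor attains the minimum. Every consistent predictor with a smaller value of $\Lambda$ is fragile at some point of $F$.*

In Section 2, the ratio $\sigma_1/\sigma_2$ ranges from $1/9$ to $9$, and the minimum is $4/3$. In the worst case, the best surviving reasoner needs one third more data than the Bayesian to achieve the same precision. If $\Theta=\mathbb R$ and $|b_1|\ne|b_2|$, then $\Delta=\infty$, and no constant factor suffices.

## 6 Discussion

### 6.1 The Role of the Assumptions

Each assumption is needed for the conflict between efficiency and survival.

**Proposition 2** *(i) Every predictor is generated, with $W=1/T$, by models satisfying Assumption 2.*

*(ii) If $|X|\ge2$, the likelihood predictor is generated, with $W\ge T^{-1-o(1)}$ on compact sets, by models satisfying Assumption 1.*

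The first construction reserves a separate hypothesis for each date and writes the desired forecast into it. The second adds claims about which characteristics will occur, whose only purpose is to be refuted at suitable rates.

### 6.2 Integrability and Belief Functions

Hurwicz and Richter [12] show that Ville's no-cycle condition is equivalent to the symmetry conditions of demand theory. Our cycles have one price vector for each characteristic. The use of Lie brackets to construct them follows Carathéodory [1] and Chow [2]. The passage from acyclicity to a smooth increasing function is familiar from Sullivan's cone structures and from Fathi and Siconolfi [6]; we give a direct proof of the case we need. What is new here is the connection of these ideas to the rate at which credence is lost, and to statistical efficiency.

A model is a belief function in the sense of Dempster [4]. Representation theorems for exchangeable nonadditive beliefs are given by de Cooman, Quaeghebeur and Miranda [3] and by Epstein and Seo [5]. Our arguments use no such representation, and impose no product structure on the hypotheses.

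### 6.3 Scope

Equation (1) relies on there being two outcomes, and we make no claim for larger $Y$. Efficiency is a property of a smooth limiting predictor, so Theorems 2 and 3 do not address forecasts whose precision comes from features that vanish in the limit. We have not determined the exact price of survival beyond (3).

## 7 Appendix: Proofs

### 7.1 From Potentials to Models

**Lemma 1** *Let $\rho:[0,1]^{X\times Y}\to[0,1]$ be nondecreasing, and smooth on an open set $G'\subset Z$. For every $k\ge1$ and $T\ge2|X|k$ there is an admissible model, each of whose hypotheses concerns at most $2|X|k$ periods, such that*
$$T\Phi_1(n,x)=\partial_{x0}\rho(n/T)+O(1/k),\qquad T\Phi_0(n,x)=\partial_{x1}\rho(n/T)+O(1/k),$$
*uniformly in $T$ and in $n/T$ in any compact subset of $G'$.*

*Proof.* Subtracting a constant, assume $\rho(0)=0$. Choose disjoint sets of periods $S_a$, $a\in X\times Y$, each of size $k$, uniformly at random. Independently choose $u$ uniformly from $[0,1]$. For a state or a history, let $M_a$ count the periods in $S_a$ at which $a$ is observed. Our model is the distribution of the hypothesis
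$$\{\omega:\rho(M(\omega)/k)\le u\}.$$

This distribution is symmetric. In every period, whatever the characteristic, some outcome leaves $M$ unchanged. Hence compatibility with $h$ and compatibility with $(h,x)$ are both equivalent to $\rho(M(h)/k)\le u$. The model is therefore admissible, and $P(n)=1-\mathbb E\rho(M(h)/k)$.

Observing $a$ in the current period $t$ changes $M=M(h)$ only if $t\in S_a$, which has probability $k/T$. Thus
$$T[P(n)-P(n+e_a)]=\mathbb E\Big[k\big(\rho((M+e_a)/k)-\rho(M/k)\big)\ \Big|\ t\in S_a\Big].\tag{4}$$
Given $t\in S_a$, each $M_b$ is hypergeometric, with $k$ or $k-1$ draws from $T-1$ periods of which $n_b$ are marked. So $M/k-n/T$ has mean $O(1/k)$ and second moment $O(1/k)$. By Hoeffding's inequality for sampling without replacement [11], its norm exceeds any fixed $\delta>0$ with probability exponentially small in $k$.

On that event the integrand in (4) lies in $[0,k]$. Off it, for small $\delta$ and large $k$, Taylor's theorem shows that the integrand is
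$$\partial_a\rho(n/T)+\nabla\partial_a\rho(n/T)\cdot(M/k-n/T)+O\big(1/k+|M/k-n/T|^2\big).$$
Take expectations and use (1). ■

### 7.2 Proof of Theorem 1

**(i)** Let the sides of the cycle have displacements $d^j$. By compactness there are $r,\varepsilon>0$ such that the closed $2r$-neighborhood $K_j$ of side $j$ lies in $G$, and $\kappa_w(\cdot,d^j)\ge2\varepsilon$ on $K_j$ for every $w$ moved by that side. Fix admissible models generating $Q$. For large $T$, all such $w$, and $n/T\in K_j$,
$$\Phi_1(n,w)d^j_{w0}+\Phi_0(n,w)d^j_{w1}\ge\varepsilon W(n,w).\tag{5}$$

Set $P(n)=0$ for $|n|>T$. For $z'\in Z$, let $N$ have independent Poisson coordinates with mean vector $Tz'$, and put $\tilde P(z')=\mathbb E_{z'}P(N)$. Then
$$\partial_a\tilde P(z')=-T\,\mathbb E_{z'}[P(N)-P(N+e_a)].$$
If $z'$ is within $r$ of side $j$, Chernoff's bound gives $\Pr_{z'}(N/T\notin K_j)\le e^{-2cT}$ for large $T$, where $c>0$ depends only on $r$ and $|X|$. Since $0\le P\le1$, (1) and (5) yield
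$$-\frac1T\nabla\tilde P(z')\cdot d^j\ \ge\ \varepsilon\sum_{w\text{ moved by }j}\mathbb E_{z'}\big[W(N,w);\,N/T\in K_j\big]-|d^j|e^{-2cT}.\tag{6}$$

Let $|n/T-z|<r$. Translate the cycle by $n/T-z$, parametrize each side by $[0,1]$, and integrate (6) around it. The left side integrates to zero. Each expectation on the right is nonnegative, so each has integral $O(e^{-2cT})$.

Some translated side $j$ passes through $n/T$ and moves $x$. It contains a parameter interval of length $1/T$ on which $|Tz'-n|\le|d^j|$. On this interval Stirling's formula gives $\Pr_{z'}(N=n)\ge c'T^{-|X|}$, with $c'>0$ independent of $n$ and $T$. Hence
$$W(n,x)=O\big(T^{|X|+1}e^{-2cT}\big)$$
uniformly in these $n$. This is at most $e^{-cT}$ for large $T$.

**(ii)** Fix a compact $K\subset G$, and a compact convex $K'\subset G$ containing $K$ in its interior. Let $L$ be an integer with $2/L<\min\{Q_x,1-Q_x\}$ on $K'$ for all $x$. Define
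$$d^{x,j}=(L-j)e_{x0}-je_{x1},\qquad\text{so that}\qquad \kappa_x(z,d^{x,j})=LQ_x(z)-j.$$
Let $\mathcal D$ consist of the vectors $\pm d^{x,j}$, for $x\in X$ and integers $-2\le j\le L+2$.

For $\eta>0$, form a directed graph on the finite set $G\cap\eta\mathbb Z^{X\times Y}$, with an arrow from $a$ to $a+\eta d$ whenever $d\in\mathcal D$ and this segment is costly. The graph has no directed cycle. Hence some function $g$ on its vertices increases by at least one along every arrow. Extend $g$ by zero to the rest of the lattice, and put $\bar g(z)=g(\eta\lfloor z/\eta\rfloor)$.

We smooth $\bar g$ with a box spline. Let $\xi_d$, $d\in\mathcal D$, be uniform on $[0,1]$, and let $\zeta$ have a smooth, compactly supported density, all independent. The function
$$\rho(z)=\mathbb E\,\bar g\Big(z+\eta\zeta+\eta\sum_{d\in\mathcal D}\xi_d\,d\Big)$$
is smooth. Integrating over $\xi_d$ gives
$$\nabla\rho(z)\cdot d=\eta^{-1}\,\mathbb E[\bar g(z'+\eta d)-\bar g(z')],$$
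where $z'$ is the same random point with the term in $\xi_d$ omitted. Because $d$ is an integer vector, this difference compares the endpoints of a lattice segment with displacement $\eta d$, lying within $O(\eta)$ of $z$. For small $\eta$, whenever $z\in K'$ and $d$ has cost at least one at $z$, all these segments are arrows. Then $\nabla\rho(z)\cdot d>0$.

Given $z\in K'$ and $x$, choose integers $j_-\in[LQ_x-2,LQ_x-1]$ and $j_+\in[LQ_x+1,LQ_x+2]$. Apply the last conclusion to $d^{x,j_-}$ and $-d^{x,j_+}$. Writing $\rho_+=\partial_{x0}\rho+\partial_{x1}\rho$, we obtain
$$j_-\rho_+<L\,\partial_{x0}\rho<j_+\rho_+ .$$
Thus $\rho_+>0$ and $|\partial_{x0}\rho/\rho_+-Q_x|\le2/L$. In particular, all partial derivatives of $\rho$ are positive on $K'$.

As $K'$ is convex, $\rho$ is nondecreasing on it. Rescale $\rho$ to take values in $[0,1]$ there, and replace it by
$$z\mapsto\sup\{\rho(z'):z'\in K',\ z'\le z\},\qquad \sup\varnothing=0.$$
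This function is nondecreasing on the unit cube and agrees with $\rho$ on $K'$. Lemma 1, with a large fixed $k$, gives admissible models that have prediction error at most $3/L$ and $W\ge c/T$ on $K$, for some $c>0$ and all large $T$.

Finally, apply this to increasing compact sets $K_i$ whose interiors cover $G$, with $L_i\to\infty$, obtaining constants $c_i$. Use the $i$-th construction for $T_i\le T<T_{i+1}$, where $T_i$ is large enough for it to apply and $c_i\ge1/\log T_i$. The resulting sequence generates $Q$, and on each compact set eventually has $W\ge1/(T\log T)$. ■

### 7.3 Proof of Proposition 1

Let $\ell(z,\theta)$ be either criterion in (2), and fix $z^0=z(\nu,\theta^0)$. As a function of $q\in(0,1)^X$, the criterion at $z^0$ has a unique, nondegenerate minimum at $q(\theta^0)$, and it diverges at the boundary. Choose a closed ball about $\theta^0$ on which the Hessian of $\ell(z,\cdot)$ is positive definite for all $z$ near $z^0$. Since $q$ is an embedding, the infimum of $\ell(z^0,\cdot)$ outside the interior of the ball exceeds $\ell(z^0,\theta^0)$.

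Now $\ell$ is linear in $z$ with positive coefficients. A small change in $z$ therefore changes $\ell$ by a factor close to one, uniformly in $\theta$, and the strict inequality persists. So the global minimizer $\hat\theta(z)$ is unique near $z^0$, and is smooth by the implicit function theorem. Let $G$ be the union of these neighborhoods. Consistency is immediate.

For $z\in G$, the loss outside any neighborhood of $\hat\theta(z)$ exceeds its minimum by a positive margin, and this holds locally uniformly in $z$. Hence the probability measures proportional to $e^{-\lambda\ell(z,\theta)}\mu(d\theta)$ concentrate at $\hat\theta(z)$ as $\lambda\to\infty$. The convergence is uniform on any compact set that $\hat\theta$ maps into the support of $\mu$. Taking the first criterion and $\lambda=T$ shows that the Bayesian models generate the likelihood predictor.

The first-order condition is
$$\sum_xr_x\frac{\nu_x}{\sigma_x}(q_x-f_x)\nabla q_x=0,$$
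where $r_x=1$ for the first criterion and $r_x=\alpha_x/\sqrt{\sigma_x}$ for the second. Differentiating at $f=q(\theta)$ gives
$$J=\Gamma(\Gamma^\top D_r\Gamma)^{-1}\Gamma^\top D_r,\qquad D_r=\operatorname{diag}(r_x\nu_x/\sigma_x).\tag{7}$$
This equals $BD$ when all the $r_x$ are equal, which proves both assertions about efficiency.

For the exponential loss, $\rho(z)=\inf_\theta\ell(z,\theta)$ is bounded and nondecreasing on the unit cube, and smooth on $G$. By the envelope theorem,
$$\partial_{x0}\rho=\alpha_x\sqrt{Q_x/(1-Q_x)},\qquad \partial_{x1}\rho=\alpha_x\sqrt{(1-Q_x)/Q_x}.$$
These derivatives are positive and have ratio $Q_x/(1-Q_x)$. Rescale $\rho$ and apply Lemma 1 with $k=\lfloor T/(2|X|)\rfloor$. ■

### 7.4 Slides and Exchanges

Let $Q$ be consistent, and put $s_x=\sqrt{z_{x0}z_{x1}}$. We use coordinates $(s,f)$ on $Z$ and $(s,\theta)$ on $F$, where $s_x=\nu_x\sqrt{\sigma_x}$. On $F$, define $m_{xw}=J_{xw}\sigma_w/\nu_w$. Let $E(s,\theta)\subset\mathbb R^X$ be the span of the *exchange vectors*
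$$-\frac{m_{xw}}{\sqrt{\sigma_x}}\mathbf 1_x+\frac{m_{wx}}{\sqrt{\sigma_w}}\mathbf 1_w,\qquad x\ne w,\tag{8}$$
where the $\mathbf 1_x$ are the unit vectors of $\mathbb R^X$.

**Lemma 2** *Suppose that $(s,\theta)\in F$ for every $\theta$ on a segment $[\theta^0,\theta^1]\subset\Theta$. If $E(s,\theta^0)+E(s,\theta^1)$ contains a vector $l\ll0$, then $Q$ is fragile at $((s,\theta^0),x)$ for every $x$.*

*Proof.* Let $z^0=(s,\theta^0)$. Call a point *reachable* if it is $z^0$ or the end of a polygonal path from $z^0$ with costly sides. Let $\mathcal R$ be the closure in $G$ of the set of reachable points. Define the vector fields
$$U_x=e_{x0}+e_{x1},\qquad V_x=e_{x0}-Q_xU_x .$$

The cost at $z'$ of $\pm V_x(z)+\varepsilon U_x$ is $\varepsilon\pm(Q_x(z')-Q_x(z))$. Thus sufficiently short Euler steps of $\pm V_x+\varepsilon U_x$ are costly, uniformly on compact sets. Let the step size and then $\varepsilon$ tend to zero. It follows that the local flow of $V_x$, in either direction, takes reachable points into $\mathcal R$. By continuity it preserves $\mathcal R$.

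The smooth fields whose local flows preserve a relatively closed set form a class closed under multiplication by smooth functions (a change of time), under sums (the Trotter product formula), and under Lie brackets (the commutator formula). We use this in two ways.

*Slides.* On $F$ we have $V_x=(z_{x0}e_{x0}-z_{x1}e_{x1})/\nu_x$. In the coordinates $(s,f)$ this reads
$$V_x=-\frac{2\sigma_x}{\nu_x}\frac{\partial}{\partial f_x}.\tag{9}$$
An arc in $F$ on which $s$ is fixed and $\theta$ moves along a segment is therefore locally an integral curve of a smooth combination of the $V_x$. If it starts in $\mathcal R$, it stays there.

*Exchanges.* By consistency, the derivatives of $Q$ with respect to the sample sizes vanish on $F$. So (9) gives $V_wQ_x=-2m_{xw}$ there. Since $U_x$ and $U_w$ are constant fields, on $F$ we have
$$[V_x,V_w]=(V_wQ_x)U_x-(V_xQ_w)U_w=-2m_{xw}U_x+2m_{wx}U_w .$$
Also $U_xs_x=1/(2\sqrt{\sigma_x})$ on $F$, so the $s$-component of the bracket is (8).

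Throughout $G$, the field $V_u$ has a nonzero $f_u$-component and no other $f$-component. Subtracting a smooth combination of the $V_u$ from the bracket thus gives a field $H_{xw}$ that leaves $f$ fixed. Its flow preserves both $F$ and $\mathcal R$. By (9), its $s$-component on $F$ is still (8).

Write $l=l^0+l^1$, where $l^i$ is the $s$-component at $(s,\theta^i)$ of a linear combination $H^i$ of the $H_{xw}$. Starting at $z^0$, follow $H^0$ for time $\delta$, slide to $\theta^1$, follow $H^1$ for time $\delta$, and slide back. For small $\delta>0$ this path remains in $F$ and ends at
$$z'=(s+\delta l+O(\delta^2),\ \theta^0)\in\mathcal R,\qquad z'\ll z^0 .$$

The segment from $z'$ to $z^0$ lies in $F\subset G$. Hence a reachable point $z''$ close enough to $z'$ satisfies $z''\ll z^0$ and is joined to $z^0$ by a segment in $G$. This segment is costly and moves every characteristic. It completes a cycle, and Theorem 1(i) applies. ■

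### 7.5 Proof of Theorem 2

If the ratios are constant, choose $(\alpha_x)$ proportional to $(\sqrt{\sigma_x})$. Proposition 1(ii) gives an efficient durable predictor.

Otherwise, since $\Theta$ is connected, there is a point $\theta^0$ with no neighborhood on which the ratios are all constant. Fix any such point, any $(s,\theta^0)\in F$, and any efficient $Q$. Since $J=BD$, we have $m_{xw}=B_{xw}=m_{wx}$.

Join $x$ and $w$ whenever $B_{xw}\ne0$. This graph is connected at every point of $F$. If it were not, $B$ would be block diagonal, and its column space, which is that of $\Gamma$, would split. The vectors (8) therefore span the hyperplane
$$E(s,\theta)=\Big\{l:\ \sum_x\sqrt{\sigma_x(\theta)}\,l_x=0\Big\}.$$

There are points $\theta^1$ arbitrarily close to $\theta^0$ at which this hyperplane differs from $E(s,\theta^0)$. The sum of the two hyperplanes is then $\mathbb R^X$. For $\theta^1$ close enough, the segment condition of Lemma 2 holds. Thus $Q$ is fragile at $((s,\theta^0),x)$ for all $x$, and in particular is not durable. ■

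### 7.6 Proof of Theorem 3

Here $q_x'=b_x\sigma_x$. The information about $\theta$ in the observations with characteristic $x$ is
$$I_x=\nu_x(q_x')^2/\sigma_x=s_xb_x^2\sqrt{\sigma_x}.$$
Put $i_x=I_x/(I_1+I_2)$, and note that $B_{xx}=(q'_x)^2/(I_1+I_2)$.

For a consistent predictor, let $\beta_1=J_{12}q_2'/q_1'$ and $\beta_2=J_{21}q_1'/q_2'$. These are the weights that each forecast puts on the other sample. From $J\Gamma=\Gamma$ we have $J_{xx}=1-\beta_x$. For $w\ne x$, it follows that
$$\frac{v_x}{B_{xx}}=\frac{(1-\beta_x)^2}{i_x}+\frac{\beta_x^2}{i_w}=1+\frac{(\beta_x-i_w)^2}{i_1i_2}.\tag{10}$$
Also $m_{xw}=\beta_xq_1'q_2'/I_w$. The exchange vector (8) is thus a nonzero multiple of
$$l(s,\theta)=\Big(-\frac{\beta_1}{s_2b_2^2},\ \frac{\beta_2}{s_1b_1^2}\Big).$$

*Lower bound.* Suppose $\Lambda(Q)<\cosh^2(\Delta/8)$. Choose $\theta^0$ and $\theta^1$ such that $\log(\sigma_1/\sigma_2)$ is larger at $\theta^0$ than at $\theta^1$ by some $\Delta'>0$ with $\Lambda(Q)<\cosh^2(\Delta'/8)$. Choose $s_1/s_2$ so that $i_1/i_2=e^{\Delta'/4}$ at $(s,\theta^0)$. Then $i_1/i_2=e^{-\Delta'/4}$ at $(s,\theta^1)$. Scale $s$ down until $(s,\theta)\in F$ for all $\theta$ between $\theta^0$ and $\theta^1$.

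At both points, setting $\beta_x=1/2$ in (10) would give
$$\frac1{4i_1i_2}=\cosh^2(\Delta'/8)>\Lambda(Q).$$
Hence $|\beta_x-i_w|<|1/2-i_w|$, so $\beta_x$ is strictly on the same side of $1/2$ as $i_w$. That is,
$$\beta_1<\tfrac12<\beta_2\ \text{ at }(s,\theta^0),\qquad \beta_2<\tfrac12<\beta_1\ \text{ at }(s,\theta^1).$$
Therefore $l(s,\theta^1)-l(s,\theta^0)\ll0$, and $Q$ is fragile by Lemma 2.

*Upper bound.* For an exponential-loss predictor, (7) gives $\beta_x=i_wr_w/\bar r$, where $\bar r=i_1r_1+i_2r_2$. By (10),
$$\frac{v_x}{B_{xx}}=\frac{i_1r_1^2+i_2r_2^2}{\bar r^2}=\frac{r_1+r_2}{\bar r}-\frac{r_1r_2}{\bar r^2}\le\frac{(r_1+r_2)^2}{4r_1r_2}=\cosh^2\Big(\frac12\log\frac{r_1}{r_2}\Big),$$
a case of Kantorovich's inequality. Now $\log(r_1/r_2)=\log(\alpha_1/\alpha_2)-\frac12\log(\sigma_1/\sigma_2)$. If $\Delta<\infty$, choose $\alpha_1/\alpha_2$ to center the range of this function at zero. Its absolute value is then at most $\Delta/4$, so $\Lambda\le\cosh^2(\Delta/8)$. If $\Delta=\infty$, any $\alpha$ will do. The predictor is durable by Proposition 1. ■

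### 7.7 Proof of Proposition 2

**(i)** Extend $Q$ by $1/2$ outside $G$. Draw a period $t$ and a number $u\in[0,1]$ uniformly and independently. Assert that $y_t=1$ if and only if $u<Q_{x_t}(n/T)$, where $n$ counts the first $t$ observations. Only the outcome in period $t$ can refute this hypothesis. Hence Assumption 2 holds, $\Phi_1=Q_x/T$, and $W=1/T$.

**(ii)** Fix a compact $K\subset G$. Let $\mu$ be uniform on an open set that contains $\hat\theta(K)$ and has compact closure in $\Theta$. Put $\eta=\sqrt{\log T}/T$ and, for a constant $\lambda>0$,
$$\pi_{x1}=e^{-\lambda\eta}q_x^\eta,\qquad \pi_{x0}=e^{-\lambda\eta}(1-q_x)^\eta,\qquad \gamma_x=\frac{\pi_{x1}-\pi_{x0}}{2q_x-1},$$
defining $\gamma_x$ by continuity at $q_x=1/2$. By the mean value theorem, for large $T$ the ratio $\gamma_x/\eta$ lies, on the support of $\mu$, between positive constants that do not depend on $\lambda$.

Draw $\theta$ from $\mu$. Independently in each period, impose at most one prohibition, where for each $x$:

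- $(x,0)$ is forbidden with probability $\gamma_xq_x$;
- $(x,1)$ is forbidden with probability $\gamma_x(1-q_x)$;
- $x$ itself is forbidden with probability $1-\pi_{x0}-\gamma_xq_x$.

For $\lambda$ large, and then $T$ large, these numbers are nonnegative and their total is less than one. The resulting hypothesis is nonempty because $|X|\ge2$, and its distribution is symmetric.

Given $\theta$, the observation $(x,y)$ is permitted with probability $\pi_{xy}$. With $\ell$ the first criterion in (2), we therefore have
$$W=e^{-\lambda\eta|n|}\!\int \gamma_x\,e^{-\eta T\ell(n/T,\theta)}d\mu,\qquad \Phi_1=e^{-\lambda\eta|n|}\!\int q_x\gamma_x\,e^{-\eta T\ell(n/T,\theta)}d\mu .$$
Since $\eta T\to\infty$, the concentration shown in Section 7.3 gives $\Phi_1/W-Q_x\to0$ uniformly on $K$. Since $\eta T=o(\log T)$, we have $W\ge T^{-1-o(1)}$ there. Exhaust $G$ by compact sets as in Section 7.2. ■

## References

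[1] Constantin Carathéodory. Untersuchungen über die Grundlagen der Thermodynamik. *Mathematische Annalen*, 67:355–386, 1909.

[2] Wei-Liang Chow. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Mathematische Annalen*, 117:98–105, 1939.

[3] Gert de Cooman, Erik Quaeghebeur, and Enrique Miranda. Exchangeable lower previsions. *Bernoulli*, 15(3):721–735, 2009.

[4] Arthur P. Dempster. Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics*, 38(2):325–339, 1967.

[5] Larry G. Epstein and Kyoungwon Seo. Exchangeable capacities, parameters and incomplete theories. *Journal of Economic Theory*, 157:879–917, 2015.

[6] Albert Fathi and Antonio Siconolfi. On smooth time functions. *Mathematical Proceedings of the Cambridge Philosophical Society*, 152(2):303–339, 2012.

[7] Jerome Friedman, Trevor Hastie, and Robert Tibshirani. Additive logistic regression: A statistical view of boosting. *Annals of Statistics*, 28(2):337–407, 2000.

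[8] Gabrielle Gayer and Itzhak Gilboa. Analogies and theories: The role of simplicity and the emergence of norms. *Games and Economic Behavior*, 83:267–283, 2014.

[9] Itzhak Gilboa, Larry Samuelson, and David Schmeidler. A unified model of induction. Working paper, October 18, 2009.

[10] Itzhak Gilboa, Larry Samuelson, and David Schmeidler. Dynamics of inductive inference in a unified framework. *Journal of Economic Theory*, 148(4):1399–1432, 2013.

[11] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[12] Leonid Hurwicz and Marcel K. Richter. Ville axioms and consumer theory. *Econometrica*, 47(3):603–620, 1979.

[13] Jerzy Neyman. Contribution to the theory of the $\chi^2$ test. In *Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability*, pages 239–273. University of California Press, 1949.

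[14] Jean Ville. The existence-conditions of a total utility function. *Review of Economic Studies*, 19(2):123–128, 1951–52. French original, 1946.
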